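# A sharp log log(1/ε) bound for non-interior continuation on a class of strictly complementary monotone semidefinite complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Tseng proved local superlinear convergence of a non-interior continuation method for semidefinite complementarity problems, assuming strict complementarity and nondegeneracy. We consider a class of monotone mappings that contains all affine monotone mappings and all strongly monotone mappings with Lipschitz Jacobian. For this class, and a modified method, we remove nondegeneracy and replace the local statement by a global bound. If a strictly complementary solution exists, the method reaches residual $\varepsilon$ from any starting point in $O(\nu\log\log(1/\varepsilon))$ Newton steps, plus an explicit term independent of $\varepsilon$. Here $\nu$ is the dimension of the matrix space. Neither term involves an inverse Jacobian or an error bound constant. For small $\varepsilon$ the bound is optimal on this class, up to an absolute factor, among deterministic methods that evaluate the mapping and its Jacobian.

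**Key words.** semidefinite complementarity problem – non-interior continuation – strict complementarity – superlinear convergence – iteration complexity

## 1. Introduction

Non-interior continuation methods solve a complementarity problem by applying Newton's method to a family of smooth equations. Chen and Tseng [5] extended this approach to the semidefinite cone. In this paper we ask how much of their superlinear convergence theorem holds uniformly, regardless of how degenerate the problem is.

Let $\mathcal S$ be the space of $n\times n$ real symmetric matrices with a fixed block-diagonal structure. It carries the trace inner product and the Frobenius norm, and we put $\nu:=\dim\mathcal S$. Thus $n\le\nu\le n(n+1)/2$. Given a continuously differentiable $F:\mathcal S\to\mathcal S$, the semidefinite complementarity problem (SDCP) is to find $(x,y)$ with
$$x\succeq0,\qquad y\succeq0,\qquad\langle x,y\rangle=0,\qquad y=F(x).$$
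We assume that a solution $(\bar x,\bar y)$ exists. Accuracy is measured by $\operatorname{res}(x):=\|x-[x-F(x)]_+\|$, where $[\cdot]_+$ is the projection onto the positive semidefinite cone.

The method of [5] converges globally at a linear rate if $F$ is strongly monotone with Lipschitz Jacobian [5, Cor. 3(b)]. It converges locally at a nearly quadratic rate [5, Prop. 2] under the following two conditions.

**C1** (strict complementarity): $\bar x+\bar y\succ0$.

**C2** (nondegeneracy): $\bar xv+u\bar y=0$ and $v=\nabla F(\bar x)u$ imply $u=v=0$.

Later smoothing methods dispense with C1 but retain a nonsingularity condition [4, 9, 17]. A semismooth Newton method that relies on a local error bound is given in [7]. For interior-point methods on affine problems, superlinear convergence under C1 alone is known [8, 10]. Mohammad-Nezhad, Sampourmahani and Terlaky [13] treat semidefinite linear programs (SDLP) without C1. Under a predictor regularity condition, their method needs $O(\log\log(1/\varepsilon))$ outer iterations once a local regime is entered.

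In these results the fast phase begins at a threshold that depends on the data, typically through an inverse Jacobian or an error bound constant. Such constants are unbounded even for $n=1$ and $F(x)=\varsigma(x-1)$ with $\varsigma\downarrow0$. The bounds known to us that avoid them are linear in $\log(1/\varepsilon)$. For smoothing methods the best is the $O(\sqrt n\log(1/\varepsilon))$ bound of Dai, Diao, Liu and Zhang [6] for strictly feasible symmetric cone programs.

We make the following assumption throughout.

**A:** There are a linear mapping $B:\mathcal S\to\mathcal S$ and a scalar $\Lambda\ge0$ such that, for all $x,u\in\mathcal S$,
$$\langle u,\nabla F(x)u\rangle\ge\|Bu\|^2,\qquad\|F(x+u)-F(x)-\nabla F(x)u\|\le\Lambda\|Bu\|^2 .$$

Affine monotone mappings satisfy A with $B=0$ and $\Lambda=0$. A strongly monotone mapping with modulus $\varrho$ and $L$-Lipschitz Jacobian satisfies it with $B=\sqrt\varrho I$ and $\Lambda=L/(2\varrho)$. If $G$ is such a mapping and $E$ is linear, then A also holds for the sum of $E^*G(Ex)$ and any affine monotone mapping. This composite structure is familiar from Luo and Tseng [11], and A resembles the scaled Lipschitz condition of Zhu [19].

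Write $s(x):=x+F(x)$ and $w(x):=x-F(x)$. Choose any $x^0\in\mathcal S$ and any scale $R>0$ with $\Lambda R\le1$, and let $s^0:=s(x^0)$. For $\tau\ge0$ and $\lambda:=e^{-\tau}$, define
$$H_\tau(x):=s(x)-(1-\lambda)\big(w(x)^2+\lambda R^2I\big)^{1/2}-\lambda s^0. \tag{1}$$
This combines the Chen–Harker–Kanzow–Smale (CHKS) smoothing function used in [5] with an anchoring term of Browder's type [3]. Our method follows the zeros of $H_\tau$ as $\tau\to\infty$, taking two Newton steps per iteration.

With $\bar s:=\bar x+\bar y$, let
$$\delta:=\frac{\|s^0-\bar s\|}{R},\qquad K:=n+\delta^2,\qquad\gamma:=\frac{\lambda_{\min}(\bar s)}{R},\qquad\kappa:=K+\frac1\gamma+\frac{\|\bar s\|}{R}.$$
Note that $\kappa\ge3$. Our main result (Prop. 2) is that, under A and C1, the residual is at most $\varepsilon\le R/3$ after
$$O\Big(\nu\ln\ln\frac R\varepsilon+\nu\ln\kappa+\delta\sqrt{\nu\ln\kappa}\Big) \tag{2}$$
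iterations, with an absolute implied constant. The solution set may be unbounded, and strict feasibility is not needed. If $F$ is affine, any $R\ge\|s^0-\bar s\|$ is allowed, and the last term can then be dropped.

Proposition 4 shows that the term $\nu\ln\ln(R/\varepsilon)$ cannot be improved under A and C1. For an SDLP with $\ell$ constraints, it can be replaced by $\ell\ln\ln(R/\varepsilon)$ (Cor. 1). Under A, the same method converges linearly without C1 (Prop. 1) and quadratically under C1 and C2 (Prop. 3).

The key fact, proved in Sec. 5, is that the path is almost stationary except near at most $\nu+1$ values of $\tau$. Near-degeneracy can move these values arbitrarily far out, but it cannot create more of them. This picture is inspired by the work of Vavasis and Ye [18] on central paths of linear programs.

Our method is not Algorithm 1 of [5], and A excludes some nonlinear mappings allowed in [5, Prop. 2]. The bound (2) is smaller than the linear bound of Prop. 1 only at high accuracy. We assume exact arithmetic and do not optimize constants.

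In what follows, $C$ denotes positive absolute constants. Replacing $F(x)$ by $F(Rx)/R$, **we assume in all proofs that $R=1$ and $\Lambda\le1$**. We write $\mu:=\sqrt\lambda$, $c:=1-\lambda$, $|w|:=(w^2)^{1/2}$ and $\bar w:=\bar x-\bar y$, so that $|\bar w|=\bar s$. Integrating the first inequality in A gives
$$\|s(x)-s(x')\|^2-\|w(x)-w(x')\|^2=4\langle x-x',F(x)-F(x')\rangle\ge4\|B(x-x')\|^2. \tag{3}$$

## 2. Differential properties of the smoothing function

Fix $\tau\ge0$, and let $k(w):=(w^2+\lambda I)^{1/2}$ and $h:=ck$. Work in a basis in which $w$ is diagonal, with entries $w_i=\mu\sinh\theta_i$. The Daleckii–Krein formulas [2, Sec. V.3] express the derivatives of $h$ through divided differences:
$$(\nabla h(w)u)_{ij}=h[w_i,w_j]u_{ij},\qquad(\nabla^2h(w)[u,v])_{il}=\sum_jh[w_i,w_j,w_l](u_{ij}v_{jl}+v_{ij}u_{jl}).$$
With $\theta_{ij}:=(\theta_i+\theta_j)/2$, the hyperbolic addition formulas give
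$$h[w_i,w_j]=\frac{c(w_i+w_j)}{k(w_i)+k(w_j)}=c\tanh\theta_{ij},\qquad h[w_i,w_j,w_l]=\frac{c}{2\mu\cosh\theta_{ij}\cosh\theta_{jl}\cosh\theta_{il}}. \tag{4}$$
In particular $k$ is nonexpansive, and so is its limit $|\cdot|$.

Let $J:=\nabla h(w)$ and $W:=I-J^2$. These operators are self-adjoint, and $\lambda I\preceq W\preceq I$. Define the local norms
$$\|u\|_w:=\|W^{1/2}u\|/\mu,\qquad\|r\|_w^*:=\|W^{-1/2}r\|/\mu=\max_{\|u\|_w\le1}\langle r,u\rangle/\lambda .$$
Then
$$\|u\|\le\|u\|_w\le\|u\|/\mu,\qquad\|r\|/\mu\le\|r\|_w^*\le\|r\|/\lambda. \tag{5}$$

The link between CHKS smoothing and self-concordance is due to [6]. We need the following version, whose proof ends with the standard argument of [15].

**Lemma 1.** *If $\alpha:=\|u\|_w<1$, then $(1-\alpha)\|v\|_w\le\|v\|_{w+u}\le\|v\|_w/(1-\alpha)$ for all $v\in\mathcal S$, and the same holds for the starred norms. Moreover,*
$$\|h(w+u)-h(w)-Ju\|_w^*\le\frac{\alpha^2}{2(1-\alpha)}.$$

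*Proof.* The operator $W^{1/2}$ multiplies entry $(i,j)$ by a number $\omega_{ij}\ge1/\cosh\theta_{ij}$. By (4),
$$0\le h[w_i,w_j,w_l]\le\omega_{ij}\omega_{jl}\omega_{il}/(2\mu).$$
Apply the inequality $\langle ab,d\rangle\le\|a\|\|b\|\|d\|$ to the matrices with entries $\omega_{ij}|u_{ij}|$, $\omega_{ij}|v_{ij}|$ and $\omega_{ij}|z_{ij}|$. This gives
$$|\langle\nabla^2h(w)[u,v],z\rangle|\le\lambda\|u\|_w\|v\|_w\|z\|_w. \tag{6}$$

We have $\lambda\|v\|_w^2=\|v\|^2-\|Jv\|^2$ and $\|Jv\|_w\le\|v\|_w$. Hence (6) implies
$$\Big|\frac d{dt}\|v\|_{w+tu}\Big|\le\|u\|_{w+tu}\|v\|_{w+tu}.$$
Taking $v=u$ and integrating gives $\|u\|_{w+tu}\le\alpha/(1-t\alpha)$. Integrating for general $v$ then gives the comparison of norms, and duality gives it for the starred norms. Finally, by (6), the Taylor remainder has starred norm at most
$$\int_0^1\frac{(1-t)\alpha^2}{(1-t\alpha)^3}\,dt=\frac{\alpha^2}{2(1-\alpha)}.\qquad\square$$

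Let $d_\tau(x,x')$ be the sum of $\|B(x-x')\|/\mu$ and the Riemannian distance from $w(x)$ to $w(x')$ defined by the local norms. It satisfies the triangle inequality and is at least $\|w(x)-w(x')\|$. By (4), $W$ decreases as $\tau$ increases. Hence passing from $\tau$ to $\tau+\sigma$ multiplies $\|\cdot\|_w$ and $d_\tau$ by at most $e^{\sigma/2}$.

Put $D:=\|w(x')-w(x)\|_{w(x)}+\|B(x'-x)\|/\mu$. Lemma 1 gives
$$d_\tau(x,x')\le\frac D{1-D}\ \text{ if }D<1,\qquad D\le2d_\tau(x,x')\ \text{ if }d_\tau(x,x')<\tfrac14. \tag{7}$$
The first bound uses the line segment. For the second, the local norms on the ball $\|\cdot-w(x)\|_{w(x)}\le\frac12$ are at least half the norm at its center. A curve of length less than $\frac14$ from the center therefore stays in that ball.

## 3. Invertibility of the Jacobian and Newton steps

Fix $\tau$ and $x$, and let $w:=w(x)$ and $M:=\nabla F(x)$. Define
$$\chi_\tau(x):=\|H_\tau(x)\|_w^*,\qquad N(u):=\|u-Mu\|_w+\|Bu\|/\mu .$$

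**Lemma 2.** *The Jacobian $\nabla H_\tau(x)$ is invertible, and $\nabla H_\tau(x)u=r$ implies $N(u)\le3\|r\|_w^*$. Each $H_\tau$ has a unique zero $x(\tau)$. The path $x(\cdot)$ is continuously differentiable, and $x(0)=x^0$.*

*Proof.* With $v:=u-Mu$, the equation reads $u+Mu=Jv+r$. Substitute this into $\|u+Mu\|^2-\|v\|^2=4\langle u,Mu\rangle$ and complete the square:
$$\|W^{1/2}v-W^{-1/2}Jr\|^2+4\langle u,Mu\rangle=\|W^{-1/2}r\|^2.$$
Thus $\|v\|_w\le2\|r\|_w^*$ and $\|Bu\|/\mu\le\frac12\|r\|_w^*$. If $r=0$, then $u-Mu=u+Mu=0$, so $u=0$.

By Minty's theorem [12], the identity plus a continuous monotone mapping is a bijection of $\mathcal S$. So $s$ can serve as the variable, and by (3) $w$ is a nonexpansive function of it. The equation $H_\tau=0$ becomes $s=h(w)+\lambda s^0$, whose right side is a contraction with constant $c<1$. The implicit function theorem gives differentiability. □

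**Lemma 3.** *Let $x^+:=x-\nabla H_\tau(x)^{-1}H_\tau(x)$.*

(a) *If $\chi_\tau(x)\le1/12$, then $\chi_\tau(x^+)\le45\chi_\tau(x)^2$.*

(b) *If $\chi_\tau(x)\le1/90$, then $d_\tau(x,x(\tau))\le12\chi_\tau(x)$.*

(c) *If $d_\tau(x,x(\tau))\le\eta\le1/16$, then $\chi_\tau(x^+)\le80\eta^2$.*

*Proof.* For $u\in\mathcal S$ put
$$\zeta:=\|Bu\|/\mu,\qquad w':=w(x+u),\qquad D(u):=\|w'-w\|_w+\zeta,\qquad r:=F(x+u)-F(x)-Mu.$$
Then $\|r\|\le\lambda\zeta^2$ and $w'-w=u-Mu-r$. So $|D(u)-N(u)|\le\zeta^2$ by (5). Also,
$$H_\tau(x+u)-H_\tau(x)-\nabla H_\tau(x)u=(I+J)r-[h(w')-h(w)-J(w'-w)].$$
By (5) and Lemma 1,
$$\|H_\tau(x+u)-H_\tau(x)-\nabla H_\tau(x)u\|_w^*\le2D(u)^2\qquad\text{if }D(u)\le\tfrac12. \tag{8}$$
Now let $u=x^+-x$ and suppose $N(u)\le\frac14$. Then $D(u)\le\frac54N(u)\le\frac5{16}$, so (8), Lemma 1 and (7) give
$$\chi_\tau(x^+)\le\frac{2D(u)^2}{1-D(u)}\le5N(u)^2,\qquad d_\tau(x,x^+)\le2N(u). \tag{9}$$

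(a) Combine (9) with $N(u)\le3\chi_\tau(x)$ from Lemma 2.

(b) By (a), each further Newton step at least halves $\chi_\tau$. By (9), the $d_\tau$-lengths of these steps sum to at most $12\chi_\tau(x)$. Hence $w$ converges along the Newton sequence. So do $s=H_\tau+h(w)+\lambda s^0$ and $x=(s+w)/2$. The limit is a zero of $H_\tau$, so it equals $x(\tau)$.

(c) Let $u^*:=x(\tau)-x$. By (7), $D:=D(u^*)\le2\eta\le\frac18$. The matrix $\nabla H_\tau(x)(u-u^*)$ is the remainder in (8) for $u^*$, so $N(u-u^*)\le6D^2$ by Lemma 2. Therefore $N(u)\le D+7D^2\le4\eta$, and (9) applies. □

## 4. Boundedness and energy of the path

In this section and the next, $x$, $y=F(x)$, $s$, $w$ and $k=k(w)$ denote values on the path at time $\tau$. Thus $s=ck+\lambda s^0$. Put
$$p:=(k+w)/2,\qquad q:=(k-w)/2 .$$
These matrices are positive definite, with $p+q=k$ and $pq=\lambda I/4$. Hence
$$p\succeq\tfrac\lambda4k^{-1},\qquad q\succeq\tfrac\lambda4k^{-1}. \tag{10}$$
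We will also use the concavity inequality
$$\ln\det b-\ln\det a\le\langle a^{-1},b-a\rangle\qquad(a,b\succ0). \tag{11}$$

**Lemma 4.** *For any $x'\in\mathcal S$ and $y':=F(x')$,*
$$\|w-w(x')\|^2+c\|k-s^0\|^2+\frac4\lambda\|B(x-x')\|^2\le\|s(x')-s^0\|^2+\frac{4c}\lambda\langle p-x',q-y'\rangle. \tag{12}$$
*In particular,*
$$\|w-\bar w\|^2+c\|k-s^0\|^2+\frac4\lambda\|B(x-\bar x)\|^2+\frac{4c}\lambda\big(\langle p,\bar y\rangle+\langle\bar x,q\rangle\big)\le K. \tag{13}$$

*Proof.* Let $s':=s(x')$. Since $c+\lambda=1$,
$$\|s-s'\|^2=c\|k-s'\|^2+\lambda\|s^0-s'\|^2-c\lambda\|k-s^0\|^2.$$
Also $\|k-s'\|^2=\|w-w(x')\|^2+4\langle p-x',q-y'\rangle$. Substituting both identities into (3) and dividing by $\lambda$ gives (12). For (13), take $x'=\bar x$ and use $\langle p,q\rangle=n\lambda/4$. □

A dot denotes differentiation with respect to $\tau$. Define the *energy density*
$$\mathcal E(\tau):=\|\dot w\|_w^2+4\langle\dot x,\dot y\rangle/\lambda .$$
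By A, the speed of the path satisfies
$$\|\dot w\|_w+\|B\dot x\|/\mu\le2\sqrt{\mathcal E}. \tag{14}$$
We bound $\mathcal E$ by the growth of a potential, as Nesterov and Nemirovski [16] do for primal central paths. By (13), $k$ is bounded along the path, so we may define
$$g(\tau):=\sup_{\text{path}}\ln\det k-\ln\det k\ \ge0,\qquad V(\tau):=c\|k-s^0\|^2+c^2g(\tau).$$

**Lemma 5.** *We have $\mathcal E\le\dot V$ and $V(0)=0$. For $\tau\ge1$, both $g(\tau)$ and $V(\tau)$ are at most*
$$3K+n\min\{\tau,\ \ln(2+2/\gamma)\},$$
*where the logarithm is $+\infty$ if $\gamma=0$.*

*Proof.* Since $4\langle\dot x,\dot y\rangle=\|\dot s\|^2-\|\dot w\|^2$, we have $\lambda\mathcal E=\|\dot s\|^2-\|J\dot w\|^2$. Differentiating $s=ck+\lambda s^0$ and $k=(w^2+\lambda I)^{1/2}$ gives
$$\dot s=c\dot k+\lambda(k-s^0),\qquad J\dot w=c\dot k+\tfrac{c\lambda}2k^{-1}.$$
Therefore
$$\mathcal E=2c\langle\dot k,k-s^0\rangle+\lambda\|k-s^0\|^2-c^2\langle\dot k,k^{-1}\rangle-\tfrac{c^2\lambda}4\|k^{-1}\|^2\le\frac d{d\tau}\big(c\|k-s^0\|^2\big)+c^2\dot g\le\dot V .$$

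Next, $k\preceq I+|w|$, and $\||w|-\bar s\|\le\sqrt K$ by (13). So (11) gives $\ln\det k\le\ln\det(I+\bar s)+K$ at all times. On the other hand, (10) and (13) give
$$c\langle k^{-1},\bar s\rangle\le K. \tag{15}$$
Since $k\succeq\mu I$, (11) then yields $\ln\det k\ge\ln\det(c\bar s+\mu I)-K$. With $\bar s_i$ denoting the eigenvalues of $\bar s$, we obtain
$$g\le2K+\sum_i\ln\frac{1+\bar s_i}{c\bar s_i+\mu}.$$
For $\tau\ge1$ we have $c\ge\max\{\mu,\frac12\}$, so each ratio is at most $\min\{1/\mu,\ 2+2/\gamma\}$. Finally, $c\|k-s^0\|^2\le K$ by (13). □

## 5. Critical times of the path

Assume C1. Let $\Pi$ be the orthogonal projection onto the range of $\bar x$, so that $\bar x\succeq\gamma\Pi$ and $\bar y\succeq\gamma(I-\Pi)$. Split each $u\in\mathcal S$ into the mutually orthogonal parts
$$u_1:=\Pi u\Pi,\qquad u_3:=(I-\Pi)u(I-\Pi),\qquad u_2:=u-u_1-u_3.$$
Writing $v:=\nabla F(\bar x)u$, define two quadratic forms in $u$, for every real $\tau$:
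$$Q(u):=\|u\|^2+\|v\|^2,\qquad Q_\tau(u):=\frac{\|u_3\|^2+\|v_1\|^2}{\lambda^2}+\frac{\|u_2\|^2+\|v_2\|^2+\|Bu\|^2}{\lambda}.$$
The weights mirror the block estimates for central paths in [10].

Let $\pi_1(\tau)\le\dots\le\pi_\nu(\tau)$ be the eigenvalues of $Q_\tau$ relative to $Q$. By the min–max principle,
$$e^\sigma\pi_j(\tau)\le\pi_j(\tau+\sigma)\le e^{2\sigma}\pi_j(\tau)\qquad(\sigma\ge0). \tag{16}$$
So each $\pi_j$ either vanishes identically or equals $1$ at exactly one real $\tau$. The set of *critical times*
$$\mathcal T:=\{0\}\cup\{\tau>0:\pi_j(\tau)=1\text{ for some }j\}$$
therefore has cardinality $m\le\nu+1$.

**Lemma 6.** *Under A and C1, for every $\tau\ge0$,*
$$\int_\tau^{\tau+1}\mathcal E\le\kappa^Ce^{-\operatorname{dist}(\tau,\mathcal T)/2}.$$

*Proof.* Let $\xi:=e^{-\operatorname{dist}(\tau,\mathcal T)/2}$. Write $O_\kappa(t)$ for any scalar or matrix of norm at most $\kappa^Ct$.

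Lemma 5 gives $\int_0^\infty\mathcal E=O_\kappa(1)$. We may therefore assume that $\xi$ is below any fixed negative power of $\kappa$. Since $0\in\mathcal T$, we have $\mu\le\xi$, and so we may assume $\tau\ge1$. By (16),
$$\text{each }\pi_j(\tau)\text{ is either at most }\xi^2\text{ or at least }\xi^{-2}. \tag{17}$$

We use this gap to construct a point $x'$ near $x(\tau)$ that solves the SDCP much more accurately than $x(\tau)$ does. Inequality (12) will then show that the potential can hardly grow.

*Step 1: estimates on the path.* The following estimates hold at every time $\ge1$. By (13) and (15), the matrices $s^0$, $k$, $k^{-1}$, $p$ and $q$ are $O_\kappa(1)$. Also by (13), $\operatorname{tr}p_3$ and $\operatorname{tr}q_1$ are $O_\kappa(\lambda)$. Since $p\succ0$, we have $\|p_2\|^2\le2\operatorname{tr}p_1\operatorname{tr}p_3$, and likewise for $q$. Thus
$$p_3,\ q_1=O_\kappa(\lambda),\qquad p_2,\ q_2,\ B(x-\bar x)=O_\kappa(\mu). \tag{18}$$
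Moreover,
$$x-p=y-q=\lambda(s^0-k)/2=O_\kappa(\lambda).$$
Let $u:=x-\bar x$. By A and (18), $\nabla F(\bar x)u=y-\bar y+O_\kappa(\lambda)$. Since $\bar x=\bar x_1$ and $\bar y=\bar y_3$, it follows that both $Q(u)$ and $Q_\tau(u)$ are $O_\kappa(1)$.

*Step 2: the comparison point.* Diagonalize $Q$ and $Q_\tau$ simultaneously, and split $u=u'+u''$ according to the two alternatives in (17). Then
$$Q_\tau(u')\le\xi^2Q(u)=O_\kappa(\xi^2),\qquad Q(u'')\le\xi^2Q_\tau(u)=O_\kappa(\xi^2).$$
Put $x':=\bar x+u'$ and $y':=F(x')$. Since $\|Bu'\|^2=O_\kappa(\xi^2\lambda)$, assumption A gives
$$y'=\bar y+\nabla F(\bar x)u'+O_\kappa(\xi^2\lambda).$$
Consequently,
$$x_3',\ y_1'=O_\kappa(\xi\lambda),\qquad x_2',\ y_2'=O_\kappa(\xi\mu),\qquad x'-p,\ y'-q=O_\kappa(\xi). \tag{19}$$

Let $b:=x_1'+y_3'$. By (19), both $b$ and $s(x')$ equal $k+O_\kappa(\xi)$. Because $k^{-1}=O_\kappa(1)$ and $\xi$ is small, we get $b\succ0$ and
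$$\ln\det b=\ln\det k+O_\kappa(\xi),\qquad\|s(x')-s^0\|^2=\|k-s^0\|^2+O_\kappa(\xi). \tag{20}$$
In particular, $x_1'=b_1$ and $y_3'=b_3$ are positive semidefinite.

*Step 3: comparison at time $\tau+1$.* A tilde marks values at this time, so $\tilde\lambda=\lambda/e$. Expand the inner product by parts, using (19) and the estimates (18) at time $\tau+1$:
$$\langle\tilde p-x',\tilde q-y'\rangle=\frac{n\tilde\lambda}4-\langle\tilde p,y_3'\rangle-\langle x_1',\tilde q\rangle+O_\kappa(\xi\lambda).$$
By (10), (11) and (20),
$$\frac4{\tilde\lambda}\langle\tilde p-x',\tilde q-y'\rangle\le n-\langle\tilde k^{-1},b\rangle+O_\kappa(\xi)\le\ln\det\tilde k-\ln\det k+O_\kappa(\xi).$$
Substituting this into (12) at time $\tau+1$, and using (20) again, gives
$$\tilde c\|\tilde k-s^0\|^2+\tilde c\,g(\tau+1)\le\|k-s^0\|^2+\tilde c\,g(\tau)+O_\kappa(\xi).$$
Both $c$ and $\tilde c$ are within $\xi$ of $1$. The quantities $g(\tau)$, $g(\tau+1)$ and $\|k-s^0\|$ are $O_\kappa(1)$. Hence $V(\tau+1)\le V(\tau)+O_\kappa(\xi)$, and the inequality $\mathcal E\le\dot V$ completes the proof. □

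## 6. Algorithm description

The method doubles its step in $\tau$ after a success and halves it after a failure. It does not use $B$, $\kappa$ or $\mathcal T$. We state it for the normalized problem.

**Algorithm 1.** *Let $\beta:=10^{-4}$, $\tau_0:=0$ and $\sigma_0:=1$. For $t=0,1,\dots$, perform the following.*

**Iteration.** *Put $\hat\tau:=\tau_t+\sigma_t$. Starting from $x^t$, take two full Newton steps for $H_{\hat\tau}(x)=0$, and call the result $\hat x$. If $\chi_{\hat\tau}(\hat x)\le\beta e^{-2\sigma_t}$, accept the step and set*
$$(x^{t+1},\tau_{t+1},\sigma_{t+1}):=(\hat x,\hat\tau,2\sigma_t).$$
*Otherwise reject it and set*
$$(x^{t+1},\tau_{t+1},\sigma_{t+1}):=(x^t,\tau_t,\sigma_t/2).$$

The method is well defined by Lemma 2. Since $H_0(x^0)=0$, induction gives
$$\chi_{\tau_t}(x^t)\le\beta e^{-\sigma_t}\qquad\text{for all }t. \tag{21}$$

**Lemma 7.** *If iteration $t$ is rejected, then $\sigma_t\int_{\tau_t}^{\tau_t+\sigma_t}\mathcal E>\beta^2e^{-2\sigma_t}$.*

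*Proof.* Write $\sigma=\sigma_t$ and suppose the inequality fails. By (21), Lemma 3(b), (14) and the Cauchy–Schwarz inequality,
$$d_{\hat\tau}(x^t,x(\hat\tau))\le e^{\sigma/2}\big(12\beta e^{-\sigma}+2\beta e^{-\sigma}\big)=14\beta e^{-\sigma/2}.$$
Lemma 3(c) followed by Lemma 3(a) gives
$$\chi_{\hat\tau}(\hat x)\le45(80\cdot14^2)^2\beta^4e^{-2\sigma}\le\beta e^{-2\sigma}.$$
So the step is accepted. □

Let $\mathsf R_i$ be the number of rejections with step $2^i$ among the first $t$ iterations.

**Lemma 8.** *Rejections with the same step $\sigma$ start at times that differ by at least $\sigma/2$. Moreover,*
$$\mathsf R_i\le C2^i\int_0^{\tau_t+1}\mathcal E\qquad(i\le0), \tag{22}$$
*and, for every integer $j$,*
$$t\le2\sum_{i\le j}\mathsf R_i+2^{1-j}\tau_t+|j|. \tag{23}$$

*Proof.* After a rejection with step $\sigma$, the step can return to $\sigma$ only through an acceptance with step $\sigma/2$. This proves the first claim. The corresponding half-open intervals cover each point at most twice, so Lemma 7 gives (22).

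Let $\mathsf A_i$ count the acceptances with step $2^i$. The exponent of the step performs a nearest-neighbor walk on the integers, starting at $0$. Therefore
$$\mathsf A_{i-1}\le\mathsf R_i+\mathbf 1_{i\ge1},\qquad\mathsf R_i\le\mathsf A_{i-1}+\mathbf 1_{i\le0}.$$
In $t=\sum_i(\mathsf A_{i-1}+\mathsf R_i)$, use the first inequality for $i\le j$ and the second for $i>j$. Since $\sum_{i\ge j}\mathsf A_i\le2^{-j}\tau_t$, we obtain (23). □

## 7. Global convergence analysis

The next result covers every mapping allowed in [5, Cor. 3(b)], and also every solvable monotone affine problem. For $\delta\le\sqrt n$, its dependence on $n$ is the same as in [6].

**Proposition 1.** *Assume A and $\Lambda R\le1$, and let $(\bar x,\bar y)$ be any solution. Then the iterates of Algorithm 1 are bounded, and*
$$t\le C\sqrt K\,(1+\tau_t),\qquad\operatorname{res}(x^t)\le3R\sqrt K\,e^{-\tau_t/2}. \tag{24}$$
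*In particular, the residual tends to zero at a linear rate, and every cluster point solves the SDCP.*

*Proof.* Lemma 5 and (22) give $\mathsf R_i\le C2^iK(1+\tau_t)$ for $i\le0$. The first bound follows from (23), with $j$ chosen so that $\frac12<2^j\sqrt K\le1$.

Let $w:=w(x^t)$ and $\tau:=\tau_t$. By Lemma 3(b) and (13), $\|w-\bar w\|\le\sqrt K+1$. Since $\|k(w)-|w|\|\le\sqrt n\,\mu$, it follows that $\|k(w)-s^0\|\le4\sqrt K$. Now
$$2(x^t-[w]_+)=s(x^t)-|w|=H_\tau(x^t)+\big(k(w)-|w|\big)+\lambda\big(s^0-k(w)\big).$$
By (5) and (21), the right side has norm at most $6\sqrt K\mu$. This proves the second bound, and also the boundedness of $x^t$. □

## 8. Superlinear convergence analysis

We now prove the main result.

**Proposition 2.** *Assume A and $\Lambda R\le1$, and let $(\bar x,\bar y)$ be a solution satisfying C1. Let $m\le\nu+1$ be the number of critical times. For every $x^0\in\mathcal S$ and $0<\varepsilon\le R/3$, Algorithm 1 has $\operatorname{res}(x^t)\le\varepsilon$ whenever*
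$$t\ge C\Big(m\ln\ln\frac R\varepsilon+(m+\sqrt{mn})\ln\kappa+\delta\sqrt{m\ln\kappa}\Big). \tag{25}$$
*In particular, the bound* (2) *holds.*

*Proof.* Consider a rejection with step $\sigma$ starting at time $\tau$, and apply Lemma 7. If $\sigma\le1$, then $\int_\tau^{\tau+1}\mathcal E>\beta^2e^{-2}$. If $\sigma>1$, then $\sigma$ is an integer, and on some unit subinterval of $[\tau,\tau+\sigma]$ the integral of $\mathcal E$ exceeds $\beta^2e^{-2\sigma}/\sigma^2$. In both cases Lemma 6 implies
$$\operatorname{dist}(\tau,\mathcal T)\le C(\sigma+\ln\kappa).$$
Such starting times are at least $\sigma/2$ apart by Lemma 8. Hence
$$\mathsf R_i\le Cm\,(1+2^{-i}\ln\kappa)\qquad\text{for every }i. \tag{26}$$

For $i\le0$, Lemma 5 and (22) also give $\mathsf R_i\le C2^i(\delta^2+n\ln\kappa)$. Taking the smaller of the two bounds and summing the geometric series,
$$\sum_{i\le0}\mathsf R_i\le C\sqrt{m\ln\kappa\,(\delta^2+n\ln\kappa)}.$$
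Let $j:=\lceil\log_2(1+\tau_t)\rceil$. By (26), $\sum_{1\le i\le j}\mathsf R_i\le Cm(j+\ln\kappa)$. Thus (23) yields
$$t\le C\Big(m\ln(1+\tau_t)+(m+\sqrt{mn})\ln\kappa+\delta\sqrt{m\ln\kappa}\Big).$$
If $\operatorname{res}(x^t)>\varepsilon$, then (24) gives $1+\tau_t\le C\kappa\ln(1/\varepsilon)$. This proves (25). The bound (2) follows from $m\le2\nu$ and $n\le\nu$. □

When C2 also holds, the fast local rate of [5] is retained.

**Proposition 3.** *Assume A, $\Lambda R\le1$, C1 and C2. Then $x^t\to\bar x$, and all but finitely many iterations are accepted. The parameters $\mu_t:=e^{-\tau_t/2}$ satisfy $\mu_{t+1}=a\mu_t^2$ for some $a>0$ and all large $t$.*

*Proof.* In this proof, implied constants may depend on the problem. Since $\bar w^2\succ0$, the matrix $(w^2+\lambda I)^{1/2}$ is a smooth function of $(w,\lambda)$ near $(\bar w,0)$.

Let $H_\infty:=s-|w|$. Suppose $\nabla H_\infty(\bar x)u=0$, and put $v:=\nabla F(\bar x)u$. Differentiating $|w|^2=w^2$ gives
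$$\bar yu+u\bar y+\bar xv+v\bar x=0,$$
as in the proof of [5, Lemma 9(a)]. The diagonal blocks give $v_1=u_3=0$, and the off-diagonal block then gives $\bar xv+u\bar y=0$. So $u=0$ by C2.

Thus $\bar x$ is an isolated solution. The solution set of a monotone SDCP is convex, so $\bar x$ is the only solution, and $x^t\to\bar x$ by Prop. 1.

Near $\bar x$, a Newton step squares $\|H_\tau\|$ up to a constant factor, uniformly for large $\tau$. By (5) and (21),
$$\|H_{\hat\tau}(x^t)\|=O(e^{-\tau_t/2-\sigma_t}+e^{-\tau_t}).$$
After two Newton steps, (5) therefore gives
$$e^{2\sigma_t}\chi_{\hat\tau}(\hat x)=O\big(e^{-\tau_t-\sigma_t}+e^{-3(\tau_t-\sigma_t)}\big). \tag{27}$$

The difference $\tau_t-\sigma_t$ is unchanged by an acceptance and increases by $\sigma_t/2$ at a rejection. If it tended to infinity, (27) would make all late iterations acceptances, which is a contradiction. Hence it is bounded, and $\sigma_t\to\infty$. There are consequently only finitely many rejections. After the last one, $\tau_{t+1}-2\tau_t$ is constant. □

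## 9. A lower bound

We show that the factor $\nu$ in (2) is necessary. Consider any deterministic method that chooses points one at a time and learns $F$ and $\nabla F$ at each of them. It may perform arbitrary computations in between, and its output counts as a chosen point. We use a resisting oracle [14]. A $\log\log$ lower bound without the dimension factor appears in [1] for convex minimization.

**Proposition 4.** *There is an absolute constant $C_0$ with the following property. Let $\ln(1/\varepsilon)\ge C_0\nu^3$. For every such method there is a mapping $F$ such that:*

(a) *A holds with $\Lambda=1$;*

(b) *there is a solution with $\bar y=0$, $\|\bar x-I\|\le\frac14$ and $\|s(I)-\bar s\|\le1$;*

(c) *the method needs more than $\frac\nu3\ln\ln(1/\varepsilon)$ points to find one with residual at most $\varepsilon$.*

Under (a) and (b), condition C1 holds, and the choice $x^0=I$, $R=1$ gives $\delta\le1$ and $\kappa\le2n+4$. For the stated range of $\varepsilon$, Algorithm 1 therefore uses $O(\nu\ln\ln(1/\varepsilon))$ points, which matches (c).

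*Proof.* Fix a smooth radial function $\psi$ on $\mathcal S$ that equals $1$ on the ball of radius $\frac12$ and $0$ outside the open unit ball. Its first two derivatives can be bounded by an absolute constant $c_0\ge1$. Put $\eta:=1/(8c_0)$. Let $j\ge1$ be an integer, let $T:=\nu j$, and let $e_1,\dots,e_\nu$ be an orthonormal basis of $\mathcal S$.

*The scales.* Start with $r_0:=1/\nu$. For $i=1,\dots,\nu$, define
$$b_i:=\nu r_{(i-1)j},\qquad r_{t+1}:=\eta r_t^2/b_i\quad\text{for }(i-1)j\le t<ij.$$
Below, $i$ always denotes the index attached to $t$ in this way. Then $r_t/b_i\le1/\nu$, $r_{t+1}\le r_t/8$ and $r_T\le b_i\le1$. Also $r_{ij}/r_{(i-1)j}=(\eta/\nu)^{2^j-1}$, so
$$r_T\ge(\eta/\nu)^{\nu2^j}. \tag{28}$$
Define $B$ by $Be_i:=b_ie_i$.

*The mappings.* Let $z_0:=I$ and $F_0(x):=2B^2(x-z_0)$. For signs $\epsilon_t=\pm1$, put
$$F_{t+1}(x):=F_t(x)-2\epsilon_t\eta r_t^2\,\psi\big(B(x-z_t)/r_t\big)e_i,\qquad z_{t+1}:=z_t+\epsilon_t\eta(r_t/b_i)^2e_i .$$
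Let $U_t:=\{x:\|B(x-z_t)\|<r_t\}$. Since $\|B(z_{t+1}-z_t)\|=r_{t+1}$, the two possible sets $U_{t+1}$ are disjoint, and both lie in $\{x:\|B(x-z_t)\|<r_t/2\}$. By induction, $F_t(x)=2B^2(x-z_t)$ on $U_t$. Outside $U_t$, all later mappings and their Jacobians agree with those of $F_t$.

When the method chooses its $(t+1)$st point, select $\epsilon_t$ so that this point lies outside $U_{t+1}$, and answer according to $F_{t+1}$. All the answers are consistent with $F:=F_T$, and the first $T$ points lie outside $U_T$.

*Proof of* (a). The derivatives of the added terms are supported on disjoint shells. Since $r_t|\langle u,e_i\rangle|\le\|Bu\|$, we obtain
$$\langle u,\nabla F(x)u\rangle\ge(2-2\eta c_0)\|Bu\|^2,\qquad\|\nabla^2F(x)[u,u]\|\le2\eta c_0\|Bu\|^2.$$
This proves (a). The same computation shows that $F$ is Lipschitz continuous with constant $3$.

*Proof of* (b). The point $\bar x:=z_T$ satisfies $F(\bar x)=0$ and
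$$\|\bar x-I\|\le\sum_t\eta(r_t/b_i)^2\le2\eta/\nu\le\tfrac14 .$$
So $\bar x\succ0$, and $\|s(I)-\bar s\|\le4\|\bar x-I\|\le1$.

*Proof of* (c). Let $x\notin U_T$ and $a:=x-[x-F(x)]_+$. The matrices $x-a$ and $F(x)-a$ are positive semidefinite and orthogonal. Hence
$$\|B(x-\bar x)\|^2\le\langle x-\bar x,F(x)\rangle\le\langle a,\,x-\bar x+F(x)\rangle\le4\|a\|\,\|B(x-\bar x)\|/r_T .$$
Therefore $\operatorname{res}(x)\ge r_T^2/4\ge\exp(-C\nu^22^j)$, by (28).

Take $j:=\lceil\frac13\log_2\ln(1/\varepsilon)\rceil$. If $C_0$ is large enough, this lower bound exceeds $\varepsilon$. Since $T\ge\frac\nu3\ln\ln(1/\varepsilon)$, part (c) follows. □

## 10. SDLP

Consider the problem of minimizing $\langle a^0,x\rangle$ subject to $x\succeq0$ and $\langle a^i,x\rangle=b_i$ for $i=1,\dots,\ell$. Let $P$ be the orthogonal projection onto the span of $a^1,\dots,a^\ell$, and let $d\in\mathcal S$ satisfy the equality constraints. As in [5, Sec. 9], the optimality conditions ask for a complementary positive semidefinite pair of the form
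$$x=d+(I-P)\zeta,\qquad y=a^0+P\zeta,\qquad\zeta\in\mathcal S.$$
Apply Algorithm 1 in the variable $\zeta$, with $s:=x+y$ and $w:=x-y$.

**Corollary 1.** *Suppose $\ell\ge1$ and the SDLP has a strictly complementary primal-dual solution. Take any starting point and any $R>0$ with $R\ge\|s^0-\bar s\|/\sqrt n$. For $0<\varepsilon\le R/3$, the method attains $\|x-[x-y]_+\|\le\varepsilon$, with the linear equations satisfied exactly, within*
$$O\big(\ell\ln\ln(R/\varepsilon)+(\ell+\sqrt{\ell n})\ln\kappa\big)$$
*iterations.*

*Proof.* The pair $(x,y)$ is affine in $\zeta$, the mapping $\zeta\mapsto s$ is a translation, and (3) holds with $B=0$. The proofs of Props. 1 and 2 therefore apply with $\Lambda=0$, once each tangent pair $(u,\nabla F(x)u)$ is replaced by $((I-P)u,Pu)$. It remains to bound $m$.

Let $\nu_1:=\dim\{u:u=u_1\}$. The form $Q_\tau$ vanishes on $\{u:Pu=0,\ u=u_1\}$, which has dimension at least $\nu_1-\ell$. Also $Q_0=Q$ on $\{u:Pu=0,\ u_1=0\}$, which has dimension at least $\nu-\nu_1-\ell$. By the min–max principle, at most $2\ell$ of the numbers $\pi_j(0)$ lie in $(0,1)$. Thus $m\le2\ell+1$, and (25) gives the result. □

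## 11. Possible extensions

The lower bound uses nonlinear mappings, so it does not settle whether the factor $\nu$ is needed for affine problems, or the factor $\ell$ for SDLP. We also do not know whether the term $\nu\ln\kappa$ in (2) can be reduced to $\sqrt n\ln\kappa$. Lemma 1 uses the special form of the CHKS function, and an analogue for the smoothed Fischer–Burmeister function would need a different argument.
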